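\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{{\cal X}}
\newcommand{\LL}{{\cal L}}

\begin{document}
\title{The Minimax Regret of Learning a Menu of Contracts\\ for Buyers with Multidimensional Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller of $d$ goods shows each of $T$ buyers a menu of $m$ contracts, or priced lotteries, and sees only which one is bought. Known regret bounds for this problem have an exponent that tends to one as $m$ grows. We prove that for every $d\ge2$ and $m\ge2$ the minimax regret against the best menu of $m$ contracts is $\tilde\Theta(T^{(d+1)/(d+2)})$. The exponent is thus set by the dimension of the buyer's type and does not depend on the size of the menu. The upper bound holds for adversarial types and uses only the payments. The lower bound holds for i.i.d.\ types. If the seller may show $n\ge(2d+1)(m+1)$ contracts against the same benchmark, the minimax regret becomes $\tilde\Theta(\sqrt T+T^{d/(d+1)}n^{-1/(d+1)})$. Learning as fast as with observed types, which takes two contracts when there is one good, therefore takes about $T^{(d-1)/2}$ contracts when there are $d$ goods.
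\end{abstract}

\section{Introduction}\label{sec:intro}

A seller of $d$ goods meets $T$ buyers, one after another, and shows each a menu of $m$ contracts. A contract specifies a price and a probability of receiving each good. The buyer has a private type, its vector of values for the goods, and it takes the contract it likes best or leaves. The seller sees this choice and nothing else. Its regret is the revenue it loses relative to the best fixed menu of $m$ contracts.

As a bandit problem this has an arm for every menu, so the set of arms has dimension $m(d+1)$. Generic regret exponents tend to one with the dimension \cite{ksu}. Tekin and Liu \cite{tekin} observed that a seller can do better, because all menus are evaluated on the same population of types. For scalar types with {\em ordered preferences}, where the acceptance regions are consecutive intervals, they obtained an exponent that is independent of $m$. With two or more goods the acceptance regions are polyhedra and there is no such order. Yet this is where menus matter most. A single price is optimal for one good \cite{myerson}, while for two goods no fixed menu size guarantees any fraction of the optimal revenue \cite{hart}. The best regret bound we know for this case, due to Balcan and Beyhaghi \cite{bb}, has the form $T^{1-1/\Theta(md)}$.

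We determine the minimax regret up to logarithmic factors. Let $R_{m,n}(T)$ be its value when the seller may show $n$ contracts and competes with the best menu of $m$ contracts. For all fixed $d\ge2$ and $m\ge2$ we prove
\begin{align}
R_{m,m}(T)&=\tilde\Theta\big(T^{\frac{d+1}{d+2}}\big),\label{eq:main1}\\
R_{m,n}(T)&=\tilde\Theta\big(\sqrt T+T^{\frac d{d+1}}\,n^{-\frac1{d+1}}\big)\quad\text{uniformly in } n\ge(2d+1)(m+1).\label{eq:main2}
\end{align}
Both rates are the same for i.i.d.\ and for adversarial types. For example, with two goods the best menu of any fixed size $m\ge2$ is learned with regret $\tilde\Theta(T^{3/4})$.

The upper bound in (\ref{eq:main1}) rests on two facts. First, three contracts can test whether the type lies in a thin slab, and Radon inversion writes the smoothed revenue of every menu as a combination of such tests. Second, if the slab is sampled according to the seller's current weights on menus, the resulting estimates have small average variance wherever the type lies. For the lower bound we build a distribution whose optimal menus need all $m$ contracts, while one of their boundaries can move through an open set of hyperplanes.

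The cases left out of (\ref{eq:main1}) are known. For $m=1$ the seller only prices the bundle of all goods, and the regret is $\tilde\Theta(T^{2/3})$ \cite{kl}. For $d=1$ and $m\ge2$, Dai, Lin and Slivkins \cite{dls} and Zuo \cite{zuo} recently proved that it is $\tilde\Theta(\sqrt T)$, the same as if types were observed. By (\ref{eq:main2}), no bounded number of contracts has this power when $d\ge2$.

Section \ref{sec:model} sets up the model. Section \ref{sec:alg1} gives an algorithm that shows $m$ contracts, and Section \ref{sec:analysis} bounds its regret. Section \ref{sec:alg2} treats larger menus. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:discuss} compares the results and methods with earlier work.

\section{Problem Formulation and Preliminaries}\label{sec:model}

Throughout, $d\ge2$, $m\ge2$ and $T\ge3$. A {\em contract} is a pair $(q,p)$ with allocation $q\in[0,1]^d$ and price $p\ge0$. A buyer of type $\theta\in\Theta:=[0,1]^d$ gets payoff $q\cdot\theta-p$ from it. Let $\X_m$ be the set of menus $\x=((q_1,p_1),\ldots,(q_m,p_m))$, with repetitions allowed. Leaving is contract number $0$, with $(q_0,p_0)=(0,0)$. For every $\theta\in\R^d$ put
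\begin{align*}
u_{\x}(\theta):=\max_{0\le i\le m}\,(q_i\cdot\theta-p_i).
\end{align*}
The buyer takes a maximizer. Ties go to the highest price and then to the lowest index. Let $r_{\x}(\theta)$ be the price paid, and let the {\em acceptance region} $A_i(\x)$ be the set of types that take contract $i$. Up to a Lebesgue null set, $A_i(\x)$ is a convex polyhedron. On $\Theta$ we have $0\le r_{\x}\le d$.

The types $\theta_1,\ldots,\theta_T$ are fixed in advance and hidden. At time $t$ the seller shows a menu $\x(t)\in\X_n$, which may be random, and observes the index chosen. Its regret is
\begin{align*}
R(T):=\sup_{\x\in\X_m}\sum_{t=1}^Tr_{\x}(\theta_t)-E\Big[\sum_{t=1}^Tr_{\x(t)}(\theta_t)\Big],
\end{align*}
and $R_{m,n}(T)$ is the infimum over algorithms of the supremum of $R(T)$ over type sequences. When the types are i.i.d.\ with law $F$, we write $U_F(\x):=\int r_{\x}\,dF$ and
\begin{align*}
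R_F(T):=T\sup_{\x\in\X_m}U_F(\x)-E\Big[\sum_{t=1}^TU_F(\x(t))\Big].
\end{align*}
This is at most the expectation of $R(T)$ over the types, so lower bounds on $\sup_FR_F(T)$ apply to $R_{m,n}(T)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$ through Section \ref{sec:analysis}, and only on $d$ and $m$ afterwards. We write $\one$ for the all-ones vector, $1_S$ for an indicator, $|\cdot|$ for the Euclidean norm, and $\hat f(\xi)=\int f(\theta)e^{-i\xi\cdot\theta}d\theta$. Fix a smooth compactly supported $\chi:\R^d\to[0,1]$ that equals one on $[-1,1]^d$. Fix also a smooth probability density $\varphi$ supported in $[0,1]^d$, and let $\varphi_\delta(\theta)=\delta^{-d}\varphi(\theta/\delta)$.

Call a function $f$ on a Euclidean space {\em tame} if it is supported in a ball of radius $C$, is bounded by $C$, and its distributional gradient is a measure of mass at most $C$. Then
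\begin{align}
\|f(\cdot+h)-f\|_2^2\le C|h|,\qquad |\hat f(\xi)|\le\frac C{1+|\xi|},\qquad \int_{|\xi|\ge\lambda}|\hat f|^2\le\frac C\lambda .\label{eq:tame}
\end{align}
The first bound follows from $\|f(\cdot+h)-f\|_1\le C|h|$, and the second from transforming $\nabla f$. The third follows from the first by applying Plancherel's identity and averaging over $|h|\le1/\lambda$.

\begin{lemma}\label{lem:tame}
The function $\chi r_{\x}$ is tame, uniformly over menus of all sizes. So is $\chi1_A$ for every convex set $A$. If $A$ is a convex subset of a hyperplane, then $\chi1_A$ is tame as a function on that hyperplane.
\end{lemma}
\begin{IEEEproof}
The claims about $A$ hold because every line meets $A$ in an interval. Since $0\le r_{\x}(\theta)\le\sqrt d\,|\theta|$, the function $\chi r_{\x}$ is bounded. Let $\Gamma$ range over the facets between two full-dimensional acceptance regions $A_i,A_l$, with surface measure $\sigma_\Gamma$ and unit normal $n_\Gamma=(q_l-q_i)/|q_l-q_i|$. As distributions,
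\begin{align}
\nabla r_{\x}=\sum_\Gamma(p_l-p_i)\,n_\Gamma\,\sigma_\Gamma,\qquad \Delta u_{\x}=\sum_\Gamma|q_l-q_i|\,\sigma_\Gamma .\label{eq:facets}
\end{align}
On $\Gamma$ we have $p_l-p_i=(q_l-q_i)\cdot\theta$. Hence $\int\chi|\nabla r_{\x}|\le C\int\chi\,\Delta u_{\x}=-C\int\nabla\chi\cdot\nabla u_{\x}\le C$, because $|\nabla u_{\x}|\le\sqrt d$.
\end{IEEEproof}

Let $\delta\le1/4$ be the reciprocal of an integer, and put $\Lambda:=\log(1/\delta)$. Let $\LL$ be the set of menus in $\X_m$ whose entries are multiples of $\delta$, whose prices are at most $d$, and which have $q_m=\one$. Then $\log|\LL|\le Cm\Lambda$. The next lemma gives larger discounts to dearer contracts, as in \cite{dhn,bb}.

\begin{lemma}\label{lem:round}
For every $\x^*\in\X_m$ there is $\x\in\LL$ with the following property. If $\theta\in\Theta$ and $\|\theta'-\theta\|_\infty\le\delta$, then every contract of $\x$ that is optimal at $\theta'$ has price at least $r_{\x^*}(\theta)-Cm\delta$.
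\end{lemma}
\begin{IEEEproof}
In $\x^*$, replace the contracts priced above $d$ by $(0,0)$, sort so that $p_1\le\cdots\le p_m$, and raise $q_m$ to $\one$. None of these steps lowers $r_{\x^*}$ on $\Theta$. Let $K=4d+2$. Form $\x$ by rounding each $q_i$ down to a grid point $q_i'$ and setting $p_i'=\max\{0,\delta\lfloor p_i/\delta\rfloor-Ki\delta\}$.

Suppose $\theta$ takes contract $i$ from $\x^*$. If $p_i'=0$, then $p_i\le(Km+1)\delta$ and there is nothing to prove. Otherwise, note that $|q_l'\cdot\theta'-q_l\cdot\theta|\le2d\delta$ for all $l$. So at $\theta'$ contract $i$ of $\x$ beats every contract $l<i$ by at least $K\delta-\delta-4d\delta>0$. Every contract $l\ge i$ has $p_l'\ge p_i-(Km+1)\delta$.
\end{IEEEproof}

Both of our algorithms keep exponential weights $\pi_t(\x)\propto\exp(\eta\sum_{s<t}Y_s(\x))$ on $\LL$, for suitable estimates $Y_s$. If $\eta Y_t(\x)\le1$ for all $t$ and $\x$, the inequality $e^z\le1+z+z^2$ for $z\le1$ gives the standard bound \cite{cbl}
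\begin{align}
\sum_tY_t(\x)-\sum_t\pi_t(Y_t)\le\frac{\log|\LL|}\eta+\eta\sum_t\pi_t(Y_t^2)\qquad\text{for all }\x\in\LL,\label{eq:ew}
\end{align}
where $\pi_t(Y):=\sum_{\x}\pi_t(\x)Y(\x)$.

\section{A Learning Algorithm with $m$ Offers}\label{sec:alg1}

The first algorithm is called {\em slab probing with fixed offers} (SPFO). Its pseudocode is in Figure \ref{fig:spfo}.

To exploit a menu $\x\in\LL$, SPFO draws $Z\sim\varphi$ and raises each price $p_i$ by $\delta\,q_i\cdot Z$. Type $\theta$ then ranks the contracts as $\theta-\delta Z$ ranks those of $\x$. Almost surely there is no tie between distinct contracts, so the expected payment is at least
\begin{align*}
E\,r_{\x}(\theta-\delta Z)=\rho_{\x}(\theta),\qquad\text{where }\rho_{\x}:=(\chi r_{\x})*\varphi_\delta .
\end{align*}
To explore, SPFO tests whether the type lies in a slab or a halfspace.

\begin{lemma}\label{lem:probe}
Let $|\omega|=1$ and let $s<s'$ be nonzero. In each of the following cases there is a menu whose payment reveals whether $\theta\in S$, for all $\theta\in\Theta$ with $\omega\cdot\theta\notin\{s,s'\}$:
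\begin{enumerate}
\item $S=\{\omega\cdot\theta\ge s\}$, with two contracts;
\item $S=\{s\le\omega\cdot\theta<s'\}$, with three contracts;
\item the same slab with two contracts, if $\omega$ or $-\omega$ lies in $\R_+^d$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For 1), offer the allocations $(\one-\omega)/2$ and $(\one+\omega)/2$ at prices $p$ and $p+s$. For 2), offer $(\one-\omega)/2$, $\one/2$ and $(\one+\omega)/2$ at prices $p-s/2$, $p$ and $p+s'/2$. In both cases choose $p$ so that the lowest price is zero. The second contract has a price different from the other offered prices. It is strictly the best offered contract if $\theta\in S$, and strictly worse than another one otherwise. The free contract has nonnegative payoff, so the buyer leaves only if the free contract is optimal, and then the payment is the same.

For 3) we may assume $\omega\in\R^d_+$. If $s<0$, the lower constraint holds on all of $\Theta$ and 1) applies. If $s>0$, offer $(\omega/2,s/2)$ and $(\omega,(s+s')/2)$. The payment is $s/2$ exactly when $\theta\in S$.
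\end{IEEEproof}

We now express $\rho_{\x}$ through these tests. Let $d\omega$ be surface measure on the unit sphere. Fourier inversion in polar coordinates gives the filtered backprojection formula of tomography \cite{natterer},
\begin{align}
\rho_{\x}(\theta)=\int g_\omega(\omega\cdot\theta)\,d\omega,\qquad g_\omega(s):=\frac1{2(2\pi)^d}\int_\R|\lambda|^{d-1}\hat\rho_{\x}(\lambda\omega)e^{i\lambda s}\,d\lambda .\label{eq:radon}
\end{align}
The functions $g_\omega$, which depend on $\x$, are real and smooth.

The interval $I_0=[-d,2d)$ contains $\omega\cdot\theta$ for all $\theta\in\Theta$. Halving it $j$ times gives the $2^j$ dyadic intervals of level $j$, none of which has $0$ as an endpoint. Let $I^+$ be the parent of $I$, let $\bar g_\omega(I)$ be the mean of $g_\omega$ over $I$, and let $J=\lceil(d+1)\log_2(1/\delta)\rceil$. Let $\alpha(\xi)$ be the distance from $\xi$ to $\R^d_+\cup(-\R_+^d)$. The directions in which Lemma \ref{lem:probe} provides no slab form the set
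\begin{align*}
\Omega:=\emptyset\ \text{ if }m\ge3,\qquad\Omega:=\{\omega:\alpha(\omega)>0\}\ \text{ if }m=2 .
\end{align*}
We define a family of {\em probes} $S$, a finite measure $\nu$ on this family, coefficients $v_{\x}(S)$, and a base weight $e(S)$.
\begin{itemize}
\item For $\omega\notin\Omega$ and $I$ of level $j\in\{1,\ldots,J\}$, the probe is $S=\{\omega\cdot\theta\in I\}$. Here $\nu$ is $d\omega$ times counting measure, $v_{\x}(S)=\bar g_\omega(I)-\bar g_\omega(I^+)$, and $e(S)=2^{-j}$.
\item For $\omega\in\Omega$ and $s\in I_0$, the probe is $S=\{\omega\cdot\theta\ge s\}$. Here $d\nu=d\omega\,ds/(\alpha(\omega)+\delta)$, $v_{\x}(S)=(\alpha(\omega)+\delta)\,g_\omega'(s)$, and $e(S)=1$.
\end{itemize}
For any fixed $\theta$, Lemma \ref{lem:probe} evaluates $1_S(\theta)$ with at most $m$ contracts for $\nu$-almost every $S$. Finally, put
\begin{align*}
v^0_{\x}:=\int_{\Omega^c}\bar g_\omega(I_0)\,d\omega+\int_\Omega g_\omega(-d)\,d\omega,\qquad
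\tilde\rho_{\x}(\theta):=v^0_{\x}+\int v_{\x}(S)1_S(\theta)\,d\nu(S).
\end{align*}

\begin{figure}[htb]
\begin{center}
\fbox{\begin{minipage}{0.9\columnwidth}
Slab Probing with Fixed Offers (SPFO)
\begin{algorithmic}[1]
\STATE Parameters: resolution $\delta$, exploration probability $\gamma$, learning rate $\eta$.
\FOR{$t=1,\ldots,T$}
\STATE Let $\pi_t(\x)\propto\exp(\eta\sum_{s<t}Y_s(\x))$ on $\LL$, and $M_t(S)=\sum_{\x}\pi_t(\x)v_{\x}(S)^2$.
\STATE Let $w_t=\frac12\,e/\!\int e\,d\nu+\frac12\,M_t/\!\int M_t\,d\nu$, using $e$ in place of $M_t$ if $\int M_t\,d\nu=0$.
\STATE With probability $1-\gamma$, EXPLOIT: draw a menu from $\pi_t$ and show it with randomly raised prices. Set $Y_t(\x)=v_{\x}^0$ for all $\x$.
\STATE Otherwise, EXPLORE: draw $S$ from $w_t\,d\nu$ and show the menu that tests $S$. Set $Y_t(\x)=v^0_{\x}+v_{\x}(S)1_S(\theta_t)/(\gamma\,w_t(S))$ for all $\x$.
\ENDFOR
\end{algorithmic}
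\end{minipage}}
\caption{pseudocode of SPFO}\label{fig:spfo}
\end{center}
\end{figure}

\section{Analysis of the Regret of SPFO}\label{sec:analysis}

We first bound the error and the coefficients of the representation.

\begin{lemma}\label{lem:rep}
For all $\x\in\LL$ and $\theta\in\Theta$:
\begin{itemize}
\item[(a)] $|v_{\x}(S)|\le C\delta^{-d}e(S)$ and $|\tilde\rho_{\x}(\theta)-\rho_{\x}(\theta)|\le C\delta$;
\item[(b)] $\int e\,d\nu\le C\Lambda$ and $\nu\{S:\theta\in S\}\le C\Lambda$;
\item[(c)] $\int v_{\x}^2\,d\nu\le C\Lambda\delta^{1-d}$;
\item[(d)] $(v_{\x}^0)^2\le C\Lambda^2\delta^{1-d}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $f=\chi r_{\x}$. Then $\hat\rho_{\x}(\xi)=\hat f(\xi)\hat\varphi(\delta\xi)$, and $\hat\varphi$ decays faster than any power.

(a) By (\ref{eq:tame}) and (\ref{eq:radon}), $\|g_\omega'\|_\infty\le C\int|\lambda|^{d-1}|\hat\varphi(\delta\lambda\omega)|\,d\lambda\le C\delta^{-d}$. This gives the first bound. For $\omega\in\Omega$, the contribution of $\omega$ to $\tilde\rho_{\x}(\theta)$ is exactly $g_\omega(\omega\cdot\theta)$. For $\omega\notin\Omega$, it telescopes to the mean of $g_\omega$ over the interval of level $J$ that contains $\omega\cdot\theta$. This mean is within $C2^{-J}\delta^{-d}\le C\delta$ of $g_\omega(\omega\cdot\theta)$.

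(b) The slabs contribute at most $CJ$ to each quantity. On $\Omega$ we have $\alpha(\omega)\ge\min_i|\omega_i|$. So the halfspaces have total mass at most $C\sum_i\int d\omega/(|\omega_i|+\delta)\le C\Lambda$.

(c) For $k\in\{d,d+1\}$, summing (\ref{eq:tame}) over dyadic shells gives
\begin{align}
\int|\xi|^k|\hat\rho_{\x}|^2\,d\xi\le C+C\sum_{\lambda=1,2,4,\ldots}\frac{\lambda^{k-1}}{(1+\delta\lambda)^{2d}}\le C\delta^{1-k}.\label{eq:sob}
\end{align}
Consider the slabs first. By Jensen's inequality,
\begin{align*}
(\bar g_\omega(I)-\bar g_\omega(I^+))^2\le\frac2{|I^+|^2}\iint_{I^+\times I^+}(g_\omega(s)-g_\omega(s'))^2\,ds\,ds' .
\end{align*}
The sum of $|I^+|^{-2}$ over the dyadic intervals $I^+$ that contain both $s$ and $s'$ is at most $C|s-s'|^{-2}$. Therefore
\begin{align*}
\sum_I(\bar g_\omega(I)-\bar g_\omega(I^+))^2\le C\iint\frac{(g_\omega(s)-g_\omega(s'))^2}{(s-s')^2}\,ds\,ds'
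=C\int_\R|\lambda|^{2d-1}|\hat\rho_{\x}(\lambda\omega)|^2\,d\lambda ,
\end{align*}
where the last step is Plancherel's identity. Integrating over $\omega$ gives at most $C\int|\xi|^d|\hat\rho_{\x}|^2\le C\delta^{1-d}$. This proves (c) for $m\ge3$.

Now let $m=2$. The function $\alpha$ is even and positively homogeneous, so the halfspaces contribute at most
\begin{align}
\int(\alpha(\omega)+\delta)\|g_\omega'\|_2^2\,d\omega=C\int(\alpha(\xi)+\delta|\xi|)\,|\xi|^d\,|\hat\rho_{\x}|^2\,d\xi .\label{eq:half}
\end{align}
The term with $\delta|\xi|$ is at most $C\delta^{1-d}$ by (\ref{eq:sob}). For the other term, note that $q_0\le q_1\le q_2=\one$ coordinatewise. Hence each of the at most three facets $\Gamma$ has its normal in $\pm\R^d_+$. If $\xi_\Gamma$ is the projection of $\xi$ orthogonal to $n_\Gamma$, it follows that $\alpha(\xi)\le|\xi_\Gamma|$. Let $f_\Gamma$ be $\chi1_\Gamma$, viewed as a function of $d-1$ variables. By (\ref{eq:facets}),
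\begin{align*}
|\xi|\,|\hat f(\xi)|\le|\widehat{r_{\x}\nabla\chi}(\xi)|+d\sum_\Gamma|\hat f_\Gamma(\xi_\Gamma)| .
\end{align*}
Each $f_\Gamma$ is tame. So for $\lambda\ge1$, using (\ref{eq:tame}) in dimension $d-1$,
\begin{align*}
\int_{|\xi|\le2\lambda}\alpha(\xi)|\xi|^2|\hat f|^2\,d\xi\le C\lambda\|r_{\x}\nabla\chi\|_2^2+C\lambda\sum_\Gamma\int_{|\xi'|\le2\lambda}|\xi'|\,|\hat f_\Gamma(\xi')|^2\,d\xi'\le C\lambda\log(2\lambda).
\end{align*}
The term with $\alpha(\xi)$ in (\ref{eq:half}) is thus at most $C+C\sum_\lambda\lambda^{d-1}\log(2\lambda)(1+\delta\lambda)^{-2d}\le C\Lambda\delta^{1-d}$, where the sum is again dyadic.

(d) By (a) we have $|\tilde\rho_{\x}(\theta)|\le C$. By (b), (c) and the Cauchy--Schwarz inequality, $(\tilde\rho_{\x}(\theta)-v^0_{\x})^2\le C\Lambda^2\delta^{1-d}$.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
There is a constant $C_1=C_1(d)$ such that, if $m\delta\le1/2$, then SPFO with $\gamma=m\delta$ and $\eta=\gamma\delta^d/(C_1\Lambda^2)$ satisfies, for every sequence of types,
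\begin{align*}
R(T)\le C\big(m\delta T+\Lambda^3\delta^{-d-1}\big).
\end{align*}
\end{theorem}
\begin{remark}
For $m\ge3$ the theorem also holds when allocations are confined to a set $Q\subset[0,1]^d$ with nonempty interior, such as the simplex of a unit-demand buyer. In Lemma \ref{lem:round}, round to a $\delta$-net of $Q$ and drop the condition $q_m=\one$, which was used only for $m=2$. In Lemma \ref{lem:probe}, shrink the allocations and prices by a common factor and translate the allocations into $Q$.
\end{remark}
\begin{IEEEproof}
Let $E_t$ denote expectation given the history before time $t$. By construction $E_tY_t(\x)=\tilde\rho_{\x}(\theta_t)$. The first half of $w_t$ and Lemma \ref{lem:rep}(a), (b), (d) give $|Y_t(\x)|\le C_1\Lambda\delta^{-d}/\gamma$ for a suitable $C_1$. Hence $\eta|Y_t|\le1$. The second half of $w_t$ gives $M_t/w_t\le2\int M_t\,d\nu$, and so
\begin{align*}
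E_t\,\pi_t(Y_t^2)&\le2\max_{\x}(v^0_{\x})^2+\frac2\gamma\int\frac{M_t(S)}{w_t(S)}1_S(\theta_t)\,d\nu\\
&\le2\max_{\x}(v^0_{\x})^2+\frac4\gamma\,\nu\{S:\theta_t\in S\}\int M_t\,d\nu\ \le\ \frac{C\Lambda^2\delta^{1-d}}\gamma .
\end{align*}
Take expectations in (\ref{eq:ew}) and use Lemma \ref{lem:rep}(a). For every $\x\in\LL$ we get
\begin{align*}
\sum_t\rho_{\x}(\theta_t)-E\sum_t\pi_t(\rho_{\cdot}(\theta_t))\le\frac{Cm\Lambda^3}{\gamma\delta^d}+C\delta T .
\end{align*}
Payments in exploration steps are nonnegative, so the conditional expected revenue at time $t$ is at least $\pi_t(\rho_\cdot(\theta_t))-d\gamma$. For any $\x^*\in\X_m$, Lemma \ref{lem:round} gives $\x\in\LL$ with $\rho_{\x}\ge r_{\x^*}-Cm\delta$ on $\Theta$. Adding these bounds with $\gamma=m\delta$ proves the theorem.
\end{IEEEproof}

\begin{corollary}\label{cor:upper}
For all $m\ge2$,
\begin{align*}
R_{m,m}(T)\le C\,(mT)^{\frac{d+1}{d+2}}(\log T)^{\frac3{d+2}} .
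\end{align*}
\end{corollary}
\begin{IEEEproof}
Let $\delta_0=(\log^3T/(mT))^{1/(d+2)}$, so that the claimed bound is $Cm\delta_0T$. If $m\delta_0>1/2$, it follows from $R(T)\le dT$. Otherwise $m\le T$, and we apply Theorem \ref{thm:upper} with $\delta=1/\lceil1/\delta_0\rceil$, for which $\Lambda\le C\log T$.
\end{IEEEproof}

\section{A Learning Algorithm with Spare Offers}\label{sec:alg2}

A seller who may show $n\ge(2d+1)(m+1)$ contracts can explore and exploit at once. It can also run $k:=\lfloor n/((2d+1)(m+1))\rfloor$ tests on each buyer. We call the resulting algorithm {\em cube probing with spare offers} (CPSO).

In this section $\delta=2^{-J}$ for an integer $J\ge2$. CPSO draws $V$ uniformly from $[0,1]^d$ once. The cubes of level $j\in\{0,\ldots,J\}$ are the dyadic subcubes of $V+[-1,1)^d$ with side $2^{-j}$. Almost surely they cover $\Theta$ and no $\theta_t$ lies on the boundary of one. We condition on such a $V$.

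For $\x\in\LL$, start from the cubes of level $0$. Repeatedly split each cube of level less than $J$ whose closure meets a hyperplane $\{(q_i-q_l)\cdot\theta=p_i-p_l\}$ with $q_i\ne q_l$ and $0\le i,l\le m$. A hyperplane meets $O(2^{j(d-1)})$ cubes of level $j$, so the resulting partition $W_{\x}$ has at most $C\delta^{1-d}$ cubes. For $\theta\in Q\in W_{\x}$, define the loss $\ell_{\x}(\theta)=\ell_{\x}(Q)\in[0,d]$ as $d$ minus the lowest price of a contract that is optimal somewhere in the closure of $Q$. On a cube of $W_{\x}$ with level less than $J$, the set of optimal contracts is constant. So for each $\x^*\in\X_m$, Lemma \ref{lem:round} gives $\x\in\LL$ with
\begin{align}
d-\ell_{\x}\ge r_{\x^*}-C\delta\quad\text{on }\Theta.\label{eq:loss}
\end{align}

At time $t$, CPSO draws a menu $\x\sim\pi_t$ and, independently, a uniform level $j$. It then draws cubes $Q_1,\ldots,Q_k$ of level $j$ independently from
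\begin{align*}
w_{t,j}(Q):=\pi_t\{\x':Q\in W_{\x'}\}/Z_{t,j},
\end{align*}
where $Z_{t,j}$ is the normalizing constant. If $Z_{t,j}=0$, any distribution may be used. Let the {\em sites} be the centers of these cubes, together with the $2d$ points at distance $2^{-j}$ from each center along the axes. All sites lie in $[-3,3]^d$. To a site $y$ attach the contract
\begin{align*}
(\tilde q_y,\tilde p_y):=\Big(\frac{y+3\cdot\one}6,\ \frac{|y|^2-\min_{y'}|y'|^2}{12}\Big),
\end{align*}
where the minimum is over the sites. Its payoff is $-|\theta-y|^2/12$ plus a term that does not depend on $y$. CPSO shows the contracts
\begin{align*}
(1-1/T)(q_i,p_i)+(1/T)(\tilde q_y,\tilde p_y),\qquad0\le i\le m,\quad y\text{ a site},
\end{align*}
of which there are at most $n$.

The buyer optimizes over $i$ and $y$ separately. If it leaves, then $i=0$ with a site of price zero is optimal, and we record that choice. So the buyer pays at least $(1-1/T)(d-\ell_{\x}(\theta_t))$ and reveals a nearest site. That site is the center of $Q_i$ exactly when $\theta_t\in Q_i$. For all $\x'\in\LL$ the seller can therefore compute
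\begin{align*}
Y_t(\x'):=-\frac{J+1}k\sum_{i:\,\theta_t\in Q_i\in W_{\x'}}\frac{\ell_{\x'}(Q_i)}{w_{t,j}(Q_i)} .
\end{align*}

\begin{theorem}\label{thm:spare}
For suitable $J$ and $\eta$, CPSO satisfies, for every sequence of types,
\begin{align*}
R(T)\le C\big(\sqrt T+T^{\frac d{d+1}}n^{-\frac1{d+1}}\big)\log T .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Fix $\x$, and let $Q\in W_{\x}$ be the cube that contains $\theta_t$, of level $j$. Given that level $j$ is drawn, the number of draws of $Q$ is binomial with parameters $k$ and $w_{t,j}(Q)$. Hence
\begin{align*}
E_tY_t(\x)=-\ell_{\x}(\theta_t),\qquad E_tY_t(\x)^2\le d^2(J+1)\Big(1+\frac1{k\,w_{t,j}(Q)}\Big).
\end{align*}
Each level has just one cube that contains $\theta_t$. So the $\pi_t$-average of $1/w_{t,j}(Q)$ is at most $\sum_jZ_{t,j}\le\max_{\x}|W_{\x}|\le C\delta^{1-d}$. Since $Y_t\le0$, (\ref{eq:ew}) holds for every $\eta>0$. Optimizing $\eta$ and using (\ref{eq:loss}) gives
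\begin{align*}
R(T)\le CJ\sqrt{T(1+\delta^{1-d}/k)}+C\delta T+d .
\end{align*}
Take $\delta$ within a constant factor of $\max\{(kT)^{-1/(d+1)},T^{-1/2}\}$, and note that $k\ge cn$.
\end{IEEEproof}

\section{Lower Bounds on the Regret}\label{sec:lower}

Together with Corollary \ref{cor:upper} and Theorem \ref{thm:spare}, the following theorem proves (\ref{eq:main1}) and (\ref{eq:main2}).

\begin{theorem}\label{thm:lower}
Let $n\ge m$. For every algorithm that shows $n$ contracts there is a distribution $F$ on $\Theta$ with
\begin{align*}
R_F(T)\ge c\big(\sqrt T+T^{\frac d{d+1}}n^{-\frac1{d+1}}\big).
\end{align*}
If $n=m$, there is a distribution $F$ with $R_F(T)\ge c\,T^{(d+1)/(d+2)}$.
\end{theorem}

We construct a base distribution, perturb it near one of many hyperplanes, and bound what a menu can reveal about the perturbation.

\begin{lemma}\label{lem:base}
There are a distribution $F_0$ on $\Theta$, an open ball $D\subset\Theta$ with center $\theta^\circ$, a unit vector $\omega^\circ$ and a constant $\kappa_0>0$ with the following properties. Write $U_0=U_{F_0}$, and let $U^\circ$ be the supremum of $U_0$ over menus of all sizes.
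\begin{itemize}
\item[(a)] On $D$, $F_0$ is at least $c$ times Lebesgue measure. Moreover $F_0(D^-)>0$, where $D^-$ is the set of types that are strictly below every point of $D$ in every coordinate.
\item[(b)] For every unit vector $\omega$ near $\omega^\circ$ and every $\tau$ near $\omega^\circ\cdot\theta^\circ$, some $\x\in\X_m$ has $U_0(\x)=U^\circ$ and $r_{\x}=p\,1_{\{\omega\cdot\theta\ge\tau\}}$ on $D$, with $p\ge c$.
\item[(c)] $U_0(\x)\le U^\circ-2\kappa_0$ for all $\x\in\X_{m-1}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We build a finite measure with bounded support in $\R_+^d$. Normalizing it, and scaling types and prices by a common factor, gives $F_0$.

{\em Step 1: one ray.} For a nonempty compact set $K\subset(0,\infty)$, let $\mu_K$ be the equal-revenue measure on $K$. It is defined by $\mu_K([s,\infty))=1/\min(K\cap[s,\infty))$, which is zero for $s>\max K$. For a unit vector $z\in\R_+^d$, let $\mu_{K,z}$ be its image under $s\mapsto sz$.

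For any menu we can write $u_{\x}(sz)=\sum_l\beta_l(s-s_l)^+$ for $s\ge0$, with kinks $s_l\ge0$ and $\beta_l>0$. The final slope $\sum_l\beta_l$ is at most $\one\cdot z$. As in \cite{myerson}, the payment is $r_{\x}(sz)=\sum_{s_l\le s}\beta_ls_l$. Hence
\begin{align}
\int r_{\x}\,d\mu_{K,z}=\sum_l\beta_l\,s_l\,\mu_K([s_l,\infty))\le\one\cdot z .\label{eq:ray}
\end{align}
Equality holds if and only if all kinks lie in $K$ and the final slope is $\one\cdot z$.

{\em Step 2: a menu and a measure.} Let $P=2d$. Choose distinct unit vectors $z_0,\ldots,z_{m-1}$ with positive coordinates such that $z_0\cdot z_j\le1/(2P)$ for $j\ge1$. For instance, take $z_0$ near one axis and the others near another axis. Let $\sigma_j=\one\cdot z_j\in(1,\sqrt d]$ and $\beta=1-\max_{i\ne j}z_i\cdot z_j\in(0,1)$. Choose distinct prices $p_1,\ldots,p_{m-1}\in[1,1+\beta/2]$. Let $\x^\circ$ consist of the contracts $(z_j,p_j)$, $1\le j<m$, and $(\one,P)$. For $s\ge0$,
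\begin{align*}
u_{\x^\circ}(sz_0)=\max\{0,\ \sigma_0s-P\},\qquad u_{\x^\circ}(sz_j)=\max\{0,\ s-p_j,\ \sigma_js-P\}\quad(j\ge1).
\end{align*}
Indeed, a contract not displayed has payoff at most $s/(2P)-1$ on ray $0$, and at most $(1-\beta)s-1$ on ray $j$. In both cases it stays at least $\beta/2$ below the displayed maximum. Ray $0$ has its only kink at $b_0=P/\sigma_0$. Ray $j$ has its kinks at $p_j$ and at $b_j=(P-p_j)/(\sigma_j-1)$, and $b_j>p_j$ because $\sigma_jp_j<P$.

All coordinates of the $z_j$ are less than one. So there is $B$ such that, for every menu near $\x^\circ$ and every unit $z\in\R_+^d$, the type $sz$ leaves if $s\le1/2$ and strictly prefers $(\one,P)$ if $s\ge B$. Here only the first $m-1$ contracts are varied. For a small $\kappa>0$ fixed in Step 4, put
\begin{align*}
K_0=\{b_0\},\qquad K_1=[p_1-\kappa,p_1+\kappa]\cup\{b_1\},\qquad K_j=\{p_j,b_j\}\quad(j\ge2).
\end{align*}
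Our measure is
\begin{align*}
\sum_{j=0}^{m-1}\mu_{K_j,z_j}+\int_{|z|=1,\ z\ge0}\mu_{[1/2,B],z}\,dz .
\end{align*}
The second term has density $|\theta|^{-d-1}$ on $\{\theta\ge0:1/2<|\theta|<B\}$. Let $\omega^\circ=z_1$ and $\theta^\circ=p_1z_1$, and let $D$ be a small ball around $\theta^\circ$. Then (a) holds, since $D^-$ contains a neighborhood of $\frac34\theta^\circ$.

{\em Step 3: many optimal menus.} For $(\omega,\tau)$ near $(z_1,p_1)$, replace the first contract of $\x^\circ$ by
\begin{align*}
\frac{b_1-p_1}{b_1\,\omega\cdot z_1-\tau}\,(\omega,\tau).
\end{align*}
This is a feasible contract close to $(z_1,p_1)$. On ray $1$ its payoff equals $b_1-p_1$ at $s=b_1$, as before, and it vanishes at $s=\tau/(\omega\cdot z_1)\in[p_1-\kappa,p_1+\kappa]$. The margin $\beta/2$ on $[0,B]$ shows that the kinks on ray $1$ are exactly these two points, and that the other rays $j$ are unaffected. On every ray in $\R^d_+$ the kinks lie in $[1/2,B]$ and the final slope is $\one\cdot z$. So the new menu attains equality in every instance of (\ref{eq:ray}), and it is optimal among menus of all sizes. At $\theta^\circ$ all its contracts other than the first have negative payoff. This proves (b), provided $D$ is small.

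{\em Step 4: $m$ contracts are needed.} By Step 3, any optimal menu $\x$ attains equality in (\ref{eq:ray}) on each of the rays $0,\ldots,m-1$. Since $z_j$ has positive coordinates, only the allocation $\one$ has slope $\sigma_j$ on ray $j$. Ray $0$ then shows that the cheapest contract with allocation $\one$ has price $P$. Hence $u_{\x}(b_jz_j)=\sigma_jb_j-P=b_j-p_j>0$ for $j\ge1$.

There is no kink in the gap of $K_j$ to the left of $b_j$, so a single contract is optimal throughout that gap. Its payoff on ray $j$ is a line through $(b_j,b_j-p_j)$. The line is nonpositive at $\min K_j$ and nonnegative at the left end of the gap, so it vanishes at some $s$ between these two points. The price of the contract is therefore $s(b_j-p_j)/(b_j-s)$. This equals $p_j$ for $j\ge2$. For $j=1$ it tends to $p_1$ as $\kappa\to0$, uniformly in $s$. So for small $\kappa$ every optimal menu has $m$ distinct positive prices.

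Finally, $r_{\x}(\theta)$ is upper semicontinuous in $\x$ by the tie-breaking rule, and hence so is $U_0$ by Fatou's lemma. Prices can be confined to a compact interval, so $U_0$ attains its maximum on $\X_{m-1}$. That maximum is below $U^\circ$, which proves (c).
\end{IEEEproof}

We now define the perturbations. Fix a smooth $\zeta\ge0$ with compact support in $D$ and $\zeta(\theta^\circ)>0$. Fix a real Schwartz function $\Psi$ on $\R$ with $\Psi(0)=1$ and $\hat\Psi$ supported in $\{1\le|\lambda|\le2\}$. Let $\epsilon>0$ be small. Let $a=(\omega,\tau)$ range over a product set, with $\omega$ in a maximal $\epsilon$-separated subset of a small fixed cap around $\omega^\circ$, and $\tau\in\epsilon\mathbb Z$ in a small fixed interval around $\omega^\circ\cdot\theta^\circ$. There are $N\ge c\epsilon^{-d}$ such indices. Put
\begin{align*}
k_a(\theta):=\zeta(\theta)\,\Psi\Big(\frac{\omega\cdot\theta-\tau}\epsilon\Big),\qquad h_a:=-\kappa_1\epsilon\;\omega\cdot\nabla k_a,\qquad dF_a:=dF_0+h_a\,d\theta .
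\end{align*}
We have $\int h_a=0$ and $|h_a|\le C\kappa_1$. So for a small constant $\kappa_1>0$, each $F_a$ is a distribution with $F_a\ge F_0/2$. By the divergence theorem, the integral of $h_a$ over $\{\omega\cdot\theta\ge\tau\}$ is $\kappa_1\epsilon\int_{\omega\cdot\theta=\tau}\zeta\ge c\epsilon$. Lemma \ref{lem:base}(b) then gives a constant $c_1>0$ with
\begin{align}
\sup_{\x\in\X_m}U_{F_a}(\x)\ge U^\circ+c_1\epsilon\qquad\text{for all }a.\label{eq:gain}
\end{align}
Below, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\R^d)$.

\begin{lemma}\label{lem:bessel}
For every $f\in L^2(D)$ we have $\sum_a\langle f,h_a\rangle^2\le C\epsilon\int_Df^2$. For every tame $f$ we have $\sum_a\langle f,h_a\rangle^2\le C\epsilon^2$.
\end{lemma}
\begin{IEEEproof}
We first prove the first inequality with $k_a$ in place of $h_a$. Let $G=\zeta f$. Then
\begin{align*}
\langle f,k_a\rangle=\frac\epsilon{2\pi}\int\hat\Psi(\epsilon\lambda)\,\hat G(-\lambda\omega)\,e^{-i\lambda\tau}\,d\lambda .
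\end{align*}
The integrand is supported in an interval of length less than $2\pi/\epsilon$. Parseval's identity for Fourier series, applied to the sum over $\tau\in\epsilon\mathbb Z$, gives
\begin{align*}
\sum_a\langle f,k_a\rangle^2\le C\epsilon\int|\hat G|^2\,d\mu ,
\end{align*}
where $\mu$ is the sum over the chosen $\omega$ of length measure on $\{\lambda\omega:1\le\epsilon|\lambda|\le2\}$. The directions are $\epsilon$-separated, so every unit ball has $\mu$-measure at most $C$. Since $G=\chi G$, the Cauchy--Schwarz inequality gives $|\hat G|^2\le C\,|\hat\chi|*|\hat G|^2$. As $\hat\chi$ decays rapidly, it follows that $\int|\hat G|^2d\mu\le C\|\hat G\|_2^2\le C\int_Df^2$.

The same argument applies with $(\zeta,\Psi)$ replaced by $(\zeta,\Psi')$ or by $(\partial_i\zeta,\Psi)$. Each $h_a$ is a combination of these $d+1$ functions with bounded coefficients. This proves the first inequality.

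For tame $f$, let $f_\epsilon=f*\varphi_\epsilon$. By (\ref{eq:tame}), $\|f-f_\epsilon\|_2^2\le C\epsilon$, so $\sum_a\langle f-f_\epsilon,h_a\rangle^2\le C\epsilon^2$. Also $\|\nabla f_\epsilon\|_2^2\le\|\nabla f_\epsilon\|_\infty\|\nabla f_\epsilon\|_1\le C/\epsilon$. Integration by parts then gives
\begin{align*}
\sum_a\langle f_\epsilon,h_a\rangle^2\le C\epsilon^2\sum_{i=1}^d\sum_a\langle\partial_if_\epsilon,k_a\rangle^2\le C\epsilon^3\|\nabla f_\epsilon\|_2^2\le C\epsilon^2 .
\end{align*}
Adding the two parts proves the second inequality.
\end{IEEEproof}

Let $\Phi(\x)$ be the average over $a$ of $\mathrm{KL}\big((F_0(A_i(\x)))_i\,\big\|\,(F_a(A_i(\x)))_i\big)$. This is the information that one buyer's choice from $\x$ carries about the perturbation.

\begin{lemma}\label{lem:info}
Every $\x\in\X_n$ has $\Phi(\x)\le Cn\epsilon^{d+1}$. Every $\x\in\X_m$ has
\begin{align}
\Phi(\x)\le C\epsilon^{d+1}\big(\epsilon+U^\circ-U_0(\x)\big).\label{eq:info}
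\end{align}
\end{lemma}
\begin{IEEEproof}
Bounding the divergence by the $\chi^2$ divergence and using $F_a\ge F_0/2$ gives
\begin{align*}
\Phi(\x)\le\frac2N\sum_{i:\,F_0(A_i)>0}\ \frac{\sum_a\langle1_{A_i},h_a\rangle^2}{F_0(A_i)} .
\end{align*}
By Lemmas \ref{lem:tame}, \ref{lem:base}(a) and \ref{lem:bessel}, each numerator is at most $C\min\{\epsilon F_0(A_i),\epsilon^2\}$. The first term of the minimum proves the first claim. It also proves (\ref{eq:info}) when $U_0(\x)\le U^\circ-\kappa_0$.

Now let $\x\in\X_m$ have $U_0(\x)>U^\circ-\kappa_0$. Deleting a contract $i\ge1$ loses at most $d\,F_0(A_i)$ in revenue, so Lemma \ref{lem:base}(c) gives $F_0(A_i)\ge\kappa_0/d$. If $A_0$ misses $D$, its numerator is zero. If $A_0$ meets $D$, then every type in $D^-$ also leaves, and $F_0(A_0)\ge F_0(D^-)$. So all the relevant denominators are at least $c$, and $\Phi(\x)\le C\epsilon^{d+2}$.
\end{IEEEproof}

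\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Let $P_0$ and $P_a$ be the laws of the history under $F_0$ and $F_a$, with expectations $E_0$ and $E_a$. By the chain rule, the average of $\mathrm{KL}(P_0\|P_a)$ over $a$ is $\bar\Phi:=E_0\sum_t\Phi(\x(t))$. Let $G_a:=\sum_t\langle r_{\x(t)},h_a\rangle$. Every menu has $U_{F_a}(\x)\le U^\circ+\langle r_{\x},h_a\rangle$, so (\ref{eq:gain}) gives
\begin{align*}
R_{F_a}(T)\ge c_1\epsilon T-E_aG_a .
\end{align*}
By Lemmas \ref{lem:tame} and \ref{lem:bessel}, every history satisfies $|G_a|\le C\epsilon T$ and $N^{-1}\sum_a|G_a|\le C\epsilon T/\sqrt N$, with $C$ independent of $n$. Pinsker's inequality yields
\begin{align}
\frac1N\sum_aR_{F_a}(T)\ge\epsilon T\Big(c_1-\frac C{\sqrt N}-C\sqrt{\bar\Phi}\Big).\label{eq:pinsker}
\end{align}

Suppose $n=m$, and take $\epsilon=c_2T^{-1/(d+2)}$. If $R_{F_0}(T)\ge\epsilon T$, we are done. Otherwise (\ref{eq:info}) gives $\bar\Phi\le CT\epsilon^{d+2}=Cc_2^{d+2}$. For a small constant $c_2$, the right side of (\ref{eq:pinsker}) is then at least $c_1\epsilon T/2$. This proves the second claim.

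For general $n$, take $\epsilon=c_2(nT)^{-1/(d+1)}$. Lemma \ref{lem:info} gives $\bar\Phi\le Cc_2^{d+1}$. So (\ref{eq:pinsker}) gives regret at least $cT^{d/(d+1)}n^{-1/(d+1)}$ under some $F_a$.

It remains to prove the bound $c\sqrt T$. Let only the first good have value, equal to $1$ with probability $\frac12\pm\epsilon$ and to $\frac12$ otherwise, where $\epsilon=1/(8\sqrt T)$. Suppose that a menu gives the low type this good with probability $y$. The low type pays at most $y/2$, and the high type pays at most $1-y$ more. So the revenue is at most $\frac12\pm(1-y)\epsilon$, while the best price earns $\frac12+\epsilon$ in the first case and $\frac12$ in the second. The regrets of this round are thus at least $y\epsilon$ and $(1-y)\epsilon$. The two laws of $(\theta_1,\ldots,\theta_T)$ are within $1/2$ in total variation, so the two total regrets add up to at least $\epsilon T/2$.
\end{IEEEproof}

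The model of \cite{tekin} also lets the seller enlarge its menu at a cost. If each extra contract has a fixed positive cost, this does not change the exponent.

\begin{corollary}\label{cor:cost}
Suppose the seller may show any number $m(t)\ge m$ of contracts at time $t$, at an extra cost of at least $c_0(m(t)-m)$, where $c_0>0$. Then every algorithm has expected regret, including this cost, of order at least $T^{(d+1)/(d+2)}$ under some distribution.
\end{corollary}
\begin{IEEEproof}
By Lemma \ref{lem:info}, inequality (\ref{eq:info}) holds for menus of every size once the extra cost is added to $U^\circ-U_0(\x)$, with a constant that also depends on $c_0$. The argument for $n=m$ then applies unchanged.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

Tekin and Liu \cite{tekin} allow nonlinear payoffs, but they require a scalar i.i.d.\ type with a bounded density and ordered preferences. Our payoffs are linear, and we need none of those conditions. Neither model contains the other. Result (\ref{eq:main1}) shows that their principle, that the difficulty lies in the type and not in the menu, holds without any order on the types. The exponent $(d+1)/(d+2)$ is that of a Lipschitz bandit in dimension $d$ \cite{ksu}, although menus have $m(d+1)$ parameters. Here $d$ enters as the dimension of the family of hyperplanes.

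Balcan and Beyhaghi \cite{bb} study the same menus of lotteries under adversarial types, and they run a bandit algorithm over a discretized set of menus. SPFO also observes only the revenue of the menu it shows, so Corollary \ref{cor:upper} improves their exponent under the same feedback. For fixed-price mechanisms, where the acceptance regions are orthants, Castiglioni, Lunghi and Marchesi \cite{clm} obtain regret $\tilde O(T^{3/4})$ in every dimension. Theorem \ref{thm:lower} shows that no exponent below one works in all dimensions once lotteries can tilt the boundaries.

The closest methods are those for one good. Dai, Lin and Slivkins \cite{dls} use the small variance of dyadic interval tests, and they attach tests to a menu with a tiny weight, as CPSO does. Zuo \cite{zuo} samples tests according to the current exponential weights. What is added here is the reduction of polyhedral revenue functions to slab tests, with a variance of order $\delta^{1-d}$ up to logarithms at every type. Our lower bound follows the plan of perturbing a flat revenue function \cite{kl}. The functions $k_a$ are ridgelets, and the first part of Lemma \ref{lem:bessel} is a frame bound of the kind proved by Cand\`es \cite{candes}. The first part of Lemma \ref{lem:info} is a $\chi^2$ bound of the kind used for communication-constrained estimation \cite{acst}. The gap between (\ref{eq:main1}) and (\ref{eq:main2}) comes from Lemma \ref{lem:base}: a nearly optimal menu has no contract to spare, so none of its acceptance regions is thin enough to be a good test.

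Three questions remain. The upper bound grows like $m^{(d+1)/(d+2)}$, and we do not know the true dependence on $m$. For $m<n<(2d+1)(m+1)$ our bounds place the exponent between $d/(d+1)$ and $(d+1)/(d+2)$, so it is open whether a single spare contract already lowers it. Finally, both algorithms keep weights on $T^{O(md)}$ menus, and we make no claim of computational efficiency.

\end{document}
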